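# Classical query complexity of contour-integral based eigenvalue transformation: high-precision bounds and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum contour integral algorithm treats all its quadrature nodes with a single sequence of queries. We ask whether a classical algorithm that multiplies vectors by $A$ and $A^\dagger$ can share work among the nodes in the same way. For normal matrices it can. We prove that for general matrices, at high precision, it cannot.

Let $\|A\|\le\alpha$, and let the resolvent be bounded by $\gamma$ on a Jordan contour of length $l$. Assume that the contour lies in $|z|\le\alpha/8$ and is smooth at scale $C_0/\gamma$, where $C_0$ is an absolute constant. For $\epsilon\le(\alpha\gamma)^{-C_0}$, applying the Riesz projector to one unit vector, with output norm at least $1/2$, takes
$$\Theta\big(\alpha l\gamma^2\log^2(1/\epsilon)\big)$$
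products in the worst case over all dimensions. This is the cost of solving each shifted system separately.

The lower bound holds for randomized algorithms, even if they only sample one measurement outcome of the output state to accuracy $\epsilon$. For suitable contours and inputs, and small enough inverse-polynomial $\epsilon$, this sampling task takes $\widetilde{\mathcal O}(\alpha\gamma)$ quantum queries but $\widetilde\Theta((\alpha\gamma)^3)$ classical products. At such precision, the matrix sign function and square root take $\widetilde\Theta((\alpha\gamma)^2)$ products.

## 1 Introduction

Cauchy's formula reduces a matrix function to a family of shifted linear systems, one for each quadrature node. This reduction is used both in classical numerical linear algebra [5, 16] and in quantum eigenvalue transformation [1, 2].

Jiang and An [1] point out that the query count of the quantum algorithm does not depend on the number of nodes, because one quantum singular value transformation (QSVT) inverts all the shifted matrices in superposition. Classical computation has a similar device: shifted matrices have the same Krylov spaces, so one run of products can serve many shifts [6]. However, this device only produces polynomials in $A$. A resolvent bound guarantees fast convergence for the normal equations, and their Krylov spaces change with the shift.

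It is therefore unclear whether independence of the number of nodes is a quantum effect at all. In this work we answer this question in the high-precision regime.

### 1.1 Problem statement

Let $\Gamma$ consist of one or two closed rectifiable curves in $|z|\le 2\alpha$, of total length $l$, and let $|f|\le B$ on $\Gamma$. Put
$$f(A)=\frac1{2\pi i}\oint_\Gamma f(z)(z-A)^{-1}\,dz,\qquad |f\rangle=\frac{f(A)\psi}{\|f(A)\psi\|}.$$
The input is a matrix $A$ and a unit vector $\psi$, of any dimension, under the promise
$$\|A\|\le\alpha,\qquad \max_{z\in\Gamma}\|(z-A)^{-1}\|\le\gamma,\qquad \|f(A)\psi\|\ge\nu. \tag{1.1}$$
We assume $\alpha\gamma\ge1$, $l\gamma\ge1$ and $0<\epsilon\le1/2$, and write $\Lambda=Bl\gamma/(\nu\epsilon)$. We consider three examples.

- **Riesz projector.** $\Gamma$ is a Jordan curve and $f=1$ on $\Gamma$.
- **Sign function.** $\Gamma$ bounds the right and left half-discs of radius $2\alpha$, with $f=1$ and $f=-1$ respectively.
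- **Square root.** $\Gamma$ bounds the disc of radius $2\alpha$ slit along the negative axis, and $f$ is the principal root. Here $\Gamma$ encloses the whole spectrum.

A *classical algorithm* knows everything except $A$. It adaptively requests products $Av$ or $A^\dagger v$ and receives the entire vector exactly. Randomness and all other computation are free. Its cost is the worst-case number of products.

**Definition 1 (Vector problem).** Output a vector within $\epsilon$ of $|f\rangle$ with probability at least $2/3$.

A quantum algorithm outputs only a state, so we also need a task that both models can perform.

**Definition 2 (Sampling problem).** Given also a unit vector $\phi$, either report failure, with probability at most $1/2$, or output a bit. Conditioned on not failing, the probability of the bit $1$ must be within $\epsilon$ of $|\langle\phi|f\rangle|^2$.

### 1.2 Main results

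Our baseline is a routine combination of quadrature and Chebyshev iteration.

**Result 1 (Informal version of Theorem 2).** Both problems can be solved with $\mathcal O(\alpha l\gamma^2\log^2\Lambda)$ products, and with $\mathcal O(\alpha\gamma\log\Lambda)$ products if $A$ is normal.

The first bound is $l\gamma\log\Lambda$ nodes times $\alpha\gamma\log\Lambda$ products per node. Our main result is that it is optimal, including both logarithms.

**Result 2 (Informal version of Theorem 6).** Let $\Gamma$ be any Jordan curve in $|z|\le\alpha/8$ that is smooth at scale $C_0/\gamma$. Let $\nu=1/2$ and $\epsilon\le(\alpha\gamma)^{-C_0}$. For the Riesz projector, both problems have classical complexity $\Theta(\alpha l\gamma^2\log^2(1/\epsilon))$.

In particular, no classical method converges linearly, uniformly in the dimension, even for a fixed circle and fixed $\gamma$. The quantum algorithm needs only one factor $\log(1/\epsilon)$. The gap in the other parameters can be polynomial.

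**Result 3 (Informal version of Theorem 7).** Take the same contours and precisions, with $\nu$ a suitable constant times $l\gamma/\log(\alpha\gamma)$. The quantum contour integral algorithm solves the sampling problem with $\mathcal O(\alpha\gamma\log(\alpha\gamma)\log(1/\epsilon))$ queries, while the classical complexity is unchanged. For the longest contours and $\epsilon=(\alpha\gamma)^{-C_0}$, the separation is cubic up to logarithms.

**Result 4 (Informal version of Theorem 8).** Let $\nu=B/2$, $\alpha\gamma\ge C_0$ and $e^{-\alpha\gamma/C_0}\le\epsilon\le(\alpha\gamma)^{-C_0}$. The sign function and the square root need $\Omega((\alpha\gamma)^2\log(1/\epsilon))$ products. This is optimal up to one factor $\log(1/\epsilon)$.

### 1.3 Related works

The quantum algorithm is due to Takahira, Ohashi, Sogabe and Usuda [2], and we use the analysis of [1]. Dalzell and Su [4] improve its normalization for projectors under a spectral-set condition. Classical iterations for the non-Hermitian sign function are studied in [7].

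The closest lower bound is that of Dereziński, Epperly and Meyer [8], who build on Chewi et al. [9]. They show that a linear system with condition number $\kappa$ needs $\Omega(\kappa\log(1/\epsilon))$ products with $A$ and its transpose. They also bound the cost of $f(A)\psi$ from below by an approximation degree, using symmetric matrices. Shamir [10] gives a simpler lower bound for linear systems, and Chen et al. [11] extend it to transpose-free algorithms on normal matrices. By Result 1, normal instances cannot give more than $\alpha\gamma\log\Lambda$ in our model. We know of no earlier lower bound for this problem that is superlinear in $\alpha\gamma$ or in $\log(1/\epsilon)$ when $A^\dagger$ is available.

We borrow four ideas:

- The unexplored block of a Gaussian matrix stays Gaussian under adaptive queries [12, 13].
- Block triangular matrices encode derivatives of matrix functions [16].
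- Singular values of Cauchy matrices are governed by potential theory [14].
- Exactly vanishing amplitudes are hard to imitate classically, as in nondeterministic quantum query complexity [15].

### 1.4 Discussions

The hard instance has three parts. A companion matrix places essentially the same ill-conditioned inverse $W^{-1}$ in the resolvent at every point of a disc. Two diagonal blocks turn the single input vector into about $l\gamma\log(1/\epsilon)$ independent right-hand sides for $W$. A Gaussian block then hides one output amplitude until a constant fraction of these systems has been solved.

The constant $C_0$ is large and we have not optimized it. Our lower bounds need high precision, since the hidden amplitude is small. In particular, Result 3 concerns sampling and is not a separation for a bounded-error decision problem. The complexity at constant precision remains open.

### 1.5 Organization

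Section 2 collects preliminaries and Section 3 gives the algorithms. Section 4 proves a general lower bound, which Section 5 applies to the three examples.

## 2 Preliminaries

### 2.1 Discretization of Cauchy's integral

**Proposition 1.** For every integer $k\ge1$ there are $M=\mathcal O(k\min\{l\gamma,(\alpha\gamma)^2\})$ nodes $z_j$ and weights $w_j$, independent of $A$, with $|z_j|\le3\alpha$ and $\sum_j|w_j|\le Bl$, such that under (1.1)
$$\|(z_j-A)^{-1}\|\le2\gamma,\qquad \Big\|f(A)-\sum_jw_j(z_j-A)^{-1}\Big\|\le Bl\gamma\,4^{-k}.$$

*Proof.* Take a maximal $1/(8\gamma)$-separated subset of $\Gamma$. Comparing lengths and areas shows that it has $\mathcal O(\min\{l\gamma,(\alpha\gamma)^2\})$ points. Assign each $z\in\Gamma$ to a nearest such point $c$ and put $u=4\gamma(z-c)$, so that $|u|\le1/2$.

The Neumann series gives $(z-A)^{-1}=\sum_ta_tu^t$ with $\|a_t\|\le\gamma4^{-t}$. Hence the resolvent is at most $2\gamma$ on $|u|=1$. Its interpolant at the $k$-th roots of unity is $\sum_ta_tu^{t\bmod k}$, with error at most $3\gamma4^{-k}$. The Lagrange polynomials $k^{-1}\sum_{t<k}(u/\omega)^t$, where $\omega^k=1$, have modulus at most $2/k$ for $|u|\le1/2$. Integrating the interpolants against $f(z)\,dz/(2\pi i)$ proves the claim. ∎

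### 2.2 Gaussian matrices

Let $H$ be an $n\times n$ GUE matrix, and let $E$ be an independent matrix of i.i.d. complex Gaussians. Both have entries of variance $1/n$. Each has norm at most $5/2$, except with probability $\mathcal O(e^{-cn})$ [17].

A *probe* at a vector $e$ reveals $He$, $Ee$ and $E^\dagger e$. Suppose orthonormal probes $e_1,\dots,e_q$ are chosen adaptively. Write $Q=[e_1\cdots e_q]$ and $Q_\perp=I-QQ^\dagger$. Conditioned on the answers, $Q_\perp HQ_\perp$ and $Q_\perp EQ_\perp$ are distributed like the same compressions of fresh copies of $H$ and $E$. This follows by induction from unitary invariance and independence of the entries, as in [12].

## 3 Algorithms

### 3.1 Classical algorithm

**Theorem 2.** Both problems can be solved with $\mathcal O(\min\{l\gamma,(\alpha\gamma)^2\}\,\alpha\gamma\log^2\Lambda)$ products. For normal $A$, $\mathcal O(\alpha\gamma\log\Lambda)$ products suffice.

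*Proof.* Use Proposition 1 with $k=\mathcal O(\log\Lambda)$ such that $3Bl\gamma4^{-k}\le\nu\epsilon/2$. The singular values of $Y_j=z_j-A$ lie in $[1/(2\gamma),4\alpha]$. Chebyshev iteration provides a polynomial $g$ of degree $d=\mathcal O(\alpha\gamma k)$ with $|1-sg(s)|\le4^{-k}$ whenever $\sqrt s$ is in this interval. Therefore
$$x=\sum_jw_j\,g(Y_j^\dagger Y_j)Y_j^\dagger\psi$$
is within $\nu\epsilon/2$ of $f(A)\psi$, and $x/\|x\|$ is within $\epsilon$ of $|f\rangle$. This solves both problems with $M(2d+1)$ products.

If $A$ is normal, rearrange the sum as $x=\sum_{t\le d+1}(A^\dagger)^tg_t(A)\psi$ with $\deg g_t\le d$. All the vectors $g_t(A)\psi$ are obtained from $d$ products. Horner's rule in $A^\dagger$ takes $d+1$ more. ∎

### 3.2 Quantum algorithm

Given a block-encoding of $A/\alpha$ and a unitary preparing $\psi$, the algorithm of [1, 2] uses
$$\mathcal O\Big(\frac{Bl\gamma}{\nu}\,\alpha\gamma\log\Lambda\Big) \tag{3.1}$$
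queries to the block-encoding and its inverse. With a flagged success probability of at least $1/2$, it prepares a state within $\epsilon$ of $|f\rangle$. Measuring this state solves the sampling problem.

The bound is stated in [1] for contours enclosing the whole spectrum, but it only needs (1.1). Indeed, QSVT [3] block-encodes all the resolvents in Proposition 1, controlled on $j$, with normalization $\mathcal O(\gamma)$ and $\mathcal O(\alpha\gamma\log\Lambda)$ queries. Their linear combination has normalization $\mathcal O(Bl\gamma)$, so $\mathcal O(Bl\gamma/\nu)$ rounds of amplitude amplification suffice.

## 4 Complexity analysis

Rescale so that $\alpha=4$. In our examples this changes neither $|f\rangle$ nor $\alpha\gamma$, $l\gamma$, $\nu/B$. Put
$$\eta=\epsilon^{1/60},\qquad L=\log(1/\eta),\qquad p=2\lceil9L\rceil,\qquad n=\lceil\eta^{-6}\rceil.$$
Throughout this section we assume that $B\le3$, $l\le\gamma$, $\eta\le\gamma^{-100}$, and that $\gamma$ exceeds a sufficiently large absolute constant. Then
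$$10^3\gamma^{10}L^{10}\le\eta^{-1/2},\qquad p\le20L,\qquad (3/4)^p\le\eta^5. \tag{4.1}$$
We use the first inequality freely to absorb constants and powers of $\gamma$ and $L$. The parameter $\delta$ always lies in $[1/\gamma,1]$.

### 4.1 Adaptive probes and linear systems

The first lemma shows that $q$ probes yield accurate solutions for at most $q\delta/L$ independent right-hand sides.

**Lemma 3.** Let $V$ be a fixed $n\times m$ isometry, with $m,q\le1/\eta$. For any adaptive choice of $q$ orthonormal probes, the following holds with probability at least $1-e^{-1/\eta}$. For both $\zeta=\pm i\delta$, at most $q\delta/L$ of the $m$ singular values of $Q_\perp(H-\zeta)^{-1}V$ are below $\eta$.

*Proof.* Let $g_t$ be the component of $He_t$ orthogonal to $e_1,\dots,e_{t-1}$, and let $G=[g_1\cdots g_q]$. Conditioned on the past, $g_t$ has $n-t+1$ independent Gaussian coordinates of variance $1/n$.

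By Gaussian and chi-squared tail bounds, each entry of $G^\dagger G-I$, of $G^\dagger V$, and of the diagonal of $G^\dagger Q$ has modulus at most $\eta^2$, except with probability $\mathcal O(e^{-cn\eta^4})$. By a union bound, with probability at least $1-e^{-1/\eta}$, these three matrices have norm at most $\eta$ and $\|H\|\le3$. We work on this event.

The matrix $G^\dagger Q$ is upper triangular. Let $T$ be its strictly upper triangular part, so $\|T\|\le1+2\eta$. For $s<t$ we have $\langle e_s,He_t\rangle=\langle g_s,e_t\rangle$, and hence $HQ=G+QT$. The matrix $S=T/(1+2\eta)$ is a strictly upper triangular contraction. From
$$G^\dagger(H-\zeta)Q=G^\dagger G+G^\dagger Q\,(T-\zeta)$$
we obtain
$$\|G^\dagger(H-\zeta)Q-(I-\zeta S+S^2)\|\le10\eta. \tag{4.2}$$

Suppose that $\|Q_\perp(H-\zeta)^{-1}Vy\|\le\eta\|y\|$ on a $k$-dimensional space of vectors $y$. Put $x=Q^\dagger(H-\zeta)^{-1}Vy$. Since $\|H-\zeta\|\le4$,
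$$\|x\|\ge\|y\|/5,\qquad \|(H-\zeta)Qx-Vy\|\le4\eta\|y\|.$$
Multiplying by $G^\dagger$ and using (4.2) gives
$$\|(I-\zeta S+S^2)x\|\le40\eta\|x\|$$
on a $k$-dimensional space of vectors $x$.

Factor $1-\zeta s+s^2=(s-w)(s-1/w)$, where $\rho=|w|<1$ satisfies $1/\rho-\rho=\delta$. Then $\rho\ge e^{-\delta/2}$ and $1-\rho\ge\delta/3$. Consider the Blaschke factor
$$\Theta=(I-\bar wS)^{-1}(S-w)=(I-\bar wS)^{-1}(S-1/w)^{-1}(I-\zeta S+S^2).$$
It is a contraction because $S$ is one. The second expression shows that it has $k$ singular values at most $360\eta/\delta^2\le\eta^{1/2}$. Since $S$ is strictly triangular, $|\det\Theta|=\rho^q$. Thus $e^{-q\delta/2}\le\eta^{k/2}$, which means $k\le q\delta/L$. ∎

### 4.2 Companion matrices

For Hermitian $H$ with $\|H\|\le3$, put $W=H-i\delta$ and define
$$K(x_1,\dots,x_p)=(x_2,\dots,x_p,Wx_1)\qquad\text{on }(\mathbb C^n)^p.$$
Let $J_t$ be the inclusion of the $t$-th block. We have $K^p=I\otimes W$ and $\|K^t\|\le4$ for $t<p$. The identity $(z-K)^{-1}=(z^p-K^p)^{-1}\sum_{t<p}z^{p-1-t}K^t$ gives
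$$J_1^\dagger(z-K)^{-1}J_p=(z^p-W)^{-1}=:R(z),\qquad \|(z-K)^{-1}\|\le4\|R(z)\|\sum_{t<p}|z|^t. \tag{4.3}$$

We bound $\|R(z)\|$ in three regions. It is at most $2/\delta$ if $|z|\le1/2$, at most $1/\delta$ if $z^p$ is real, and at most $2|z|^{-p}$ if $|z|^p\ge8$. Consequently
$$\|(z-K)^{-1}\|\le\begin{cases}16/\delta,&|z|\le1/2,\\ 32p/\delta,&z^p\in\mathbb R\ \text{ or }\ |z|^p\ge8.\end{cases} \tag{4.4}$$

### 4.3 General lower bound

Call $\nu$ *attainable* if some pair $(A_*,\psi_*)$ satisfies (1.1) with $\sqrt2\,\nu$ in place of $\nu$.

**Theorem 4.** Let $100L\le m\le\gamma^2L$. Suppose that:

1. $\|(z-K)^{-1}\|\le\gamma/2$ on $\Gamma$ for every Hermitian $H$ with $\|H\|\le3$.
2. There are points $\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_m$, of modulus at most $3/4$ and at distance at least $2/\gamma$ from $\Gamma$, such that the Loewner matrix
$$F_{jk}=\frac1{2\pi i}\oint_\Gamma\frac{f(z)\,dz}{(z-\mu_j)(z-\lambda_k)}=\frac{f(\mu_j)-f(\lambda_k)}{\mu_j-\lambda_k}$$
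has at least $m/2$ singular values of size at least $\eta$. Here $f$ at a point off $\Gamma$ means its Cauchy integral.

Then, for every attainable $\nu$, both problems need more than $mL/(20\delta)$ products.

*Proof.* Suppose that an algorithm uses at most this many.

**Step 1: the instance.** Let $D_\lambda,D_\mu$ be the diagonal matrices of the points, and let $b=(1,\dots,1)^T/\sqrt m$. Fix an $n\times m$ isometry $V$. Let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{span}\{D_\mu^tb:0\le t<p\}$. Define
$$A_0=\begin{pmatrix}D_\lambda&\eta V^\dagger J_1^\dagger&0&0\\0&K&\eta J_pEJ_1^\dagger&0\\0&0&K&\eta J_pV\Pi\\0&0&0&D_\mu\end{pmatrix}.$$
The input is
$$A=A_0\oplus A_*,\qquad \psi=\big((0,0,0,b)\oplus\psi_*\big)/\sqrt2,\qquad \phi=(b,0,0,0)\oplus0.$$

Suppose $\|H\|,\|E\|\le3$. The block diagonal part of $A_0$ has norm at most $\sqrt{10}$ and resolvent at most $\gamma/2$ on $\Gamma$. The remaining part has norm at most $3\eta$. Hence (1.1) holds.

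Only $H$ and $E$ are unknown to the algorithm. Each product with $A$ or $A^\dagger$ can be answered from two probes. After orthogonalizing and padding, we may assume that the algorithm makes exactly $q\le mL/(10\delta)$ orthonormal probes. Note that $q\le1/\eta$ by (4.1).

**Step 2: the hidden amplitude.** The upper right block of $(z-A_0)^{-1}$ is
$$\eta^3(z-D_\lambda)^{-1}V^\dagger R(z)ER(z)V\Pi(z-D_\mu)^{-1}.$$
Therefore
$$\langle\phi|f\rangle=\frac{X}{\sqrt2\,\|f(A)\psi\|},\qquad X=\operatorname{tr}(\Xi E), \tag{4.5}$$
where
$$\Xi=\frac{\eta^3}{2\pi i}\oint_\Gamma f(z)\,R(z)V\Pi(z-D_\mu)^{-1}b\,b^\dagger(z-D_\lambda)^{-1}V^\dagger R(z)\,dz.$$
The matrix $\Xi$ depends on $H$ but not on $E$, and $\|\Xi\|\le\eta^3Bl\gamma^4\le1$.

Replacing both factors $R(z)$ by $R(0)=-W^{-1}$ gives
$$\Xi_0=\frac{\eta^3}{m}\,W^{-1}V\,\Pi F\,V^\dagger W^{-1}.$$
On $\Gamma$ we have $\|R(z)\|,\|R(0)\|\le\gamma$, and hence $\|R(z)-R(0)\|\le|z|^p\gamma^2$. The choice of $\Pi$ gives
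$$z^p\,\Pi(z-D_\mu)^{-1}b=\Pi D_\mu^p(z-D_\mu)^{-1}b,$$
a vector of norm at most $(3/4)^p\gamma$. By (4.1),
$$\|\Xi-\Xi_0\|\le\eta^3Bl\gamma^5(3/4)^p\le\eta^{7.5}.$$

**Step 3: the probes miss $\Xi$.** Assume the conclusion of Lemma 3, and put $Y_1=Q_\perp W^{-1}V$ and $Y_2=Q_\perp(W^\dagger)^{-1}V$. There are orthogonal projectors $\Pi_1,\Pi_2$, each of corank at most $m/10$, with $Y_i^\dagger Y_i\succeq\eta^2\Pi_i$.

The matrix $\Pi_1\Pi F\Pi_2$ differs from $F$ by a matrix of rank at most $m/5+p<m/2$. By hypothesis 2, its norm is at least $\eta$. Thus
$$\|Q_\perp\Xi_0Q_\perp\|=\frac{\eta^3}{m}\|Y_1\Pi FY_2^\dagger\|\ge\frac{\eta^6}{m}\ge\eta^{6.5},$$
and so $\|Q_\perp\Xi Q_\perp\|\ge\eta^7$.

Let $s_t=n^{-1/2}\|Q_\perp\Xi Q_\perp\|_{\rm F}$, where $Q$ now consists of the first $t$ probes. This sequence is nonincreasing, $s_0\le1$, and we have just shown
$$s_q\ge s_*:=\eta^{11}.$$
With no probes, all singular values of $Y_1,Y_2$ are at least $1/4$. The same argument therefore gives $s_0\ge s_*$ for every $H$ with $\|H\|\le3$.

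**Step 4: planting the amplitude.** Let $\mathbb P$ be the law in which $H$ is GUE conditioned on $\|H\|\le3$, and $E$ is an independent Gaussian matrix as in Section 2.2. For real $\theta$ with $|\theta|\le s_*$, let $\mathbb P_\theta$ draw $H$ in the same way and then condition $E$ on $X=\theta$. Explicitly,
$$E=E'+\big(\theta-\operatorname{tr}(\Xi E')\big)\,\Xi^\dagger/\|\Xi\|_{\rm F}^2,$$
with $E'$ unconditioned. The correction has norm at most $|\theta-\operatorname{tr}(\Xi E')|/(\sqrt n\,s_0)$, and $\operatorname{tr}(\Xi E')$ is Gaussian with variance $s_0^2$. Hence $\|E\|\le3$, and the promise holds, with $\mathbb P_\theta$-probability at least $1-\epsilon$.

For the analysis, stop the run just before answering the first probe $t$ with $s_t<s_*$, if there is one. Lemma 3 and Step 3 give
$$\mathbb P[\text{stop}]\le2e^{-1/\eta}.$$

Now fix $H$ and the algorithm's random choices. The stopping rule then depends only on previous answers. Under $\mathbb P$, given the transcript of answered probes, $X$ is a complex Gaussian with some mean $\xi$ and variance $s^2$, where $s_*\le s\le s_0$. The transcript under $\mathbb P_\theta$ therefore has density
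$$Z_\theta=\frac{s_0^2}{s^2}\exp\Big(\frac{\theta^2}{s_0^2}-\frac{|\theta-\xi|^2}{s^2}\Big)$$
with respect to its law under $\mathbb P$. This is Bayes' rule applied one probe at a time. It is valid for every $\theta$, because the next answer and $X$ are jointly Gaussian given the past, and $X$ keeps a positive conditional variance.

Take $\theta=\eta^{12}$. Since $Z_\theta\le e\,s_*^{-2}$, we have $\mathbb P_\theta[\text{stop}]\le\epsilon$. The identity $|\xi|^2+|2\theta-\xi|^2=2|\theta-\xi|^2+2\theta^2$ gives
$$Z_\theta^2\le e^{2\theta^2/s_*^2}\,Z_0Z_{2\theta}=e^{2\eta^2}Z_0Z_{2\theta}.$$
Average over $H$ and the random choices, apply Cauchy–Schwarz, and use $\mathbb E Z_{2\theta}=1$. For every event $\mathcal E$ determined by the output, we get
$$\mathbb P_\theta[\mathcal E]\le1.01\sqrt{\mathbb P_0[\mathcal E]}+\epsilon. \tag{4.6}$$

**Step 5: the contradiction.** On valid inputs, $\|f(A)\psi\|\le Bl\gamma\le\eta^{-1/2}$. By (4.5), $\langle\phi|f\rangle=0$ under $\mathbb P_0$, whereas $|\langle\phi|f\rangle|\ge\eta^{13}$ under $\mathbb P_\theta$.

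For the vector problem, let $\mathcal E$ be the event that the output $x$ has $|\langle\phi,x\rangle|>\epsilon$. Then $\mathbb P_0[\mathcal E]\le1/3+\epsilon$ and $\mathbb P_\theta[\mathcal E]\ge2/3-\epsilon$.

For the sampling problem, let $\mathcal E$ be the event that the output is $1$. Then $\mathbb P_0[\mathcal E]\le2\eta^{60}$ and $\mathbb P_\theta[\mathcal E]\ge\eta^{26}/4$.

Each case contradicts (4.6). ∎

### 4.4 Singular values of Cauchy matrices

It remains to find points that satisfy hypothesis 2. Write $D(c,h)$ for the open disc of center $c$ and radius $h$.

**Lemma 5.** Let $c_1,\dots,c_r$ have mutual distances at least $6h$, with $20000\le r\le\gamma^2$. Let $v_1,\dots,v_r$ be unit complex numbers, and put
$$U_\pm=\bigcup_jD(c_j\pm2hv_j,h).$$
Suppose that $U_+$ and $U_-$ lie in the unit disc, at distance at least $1/\gamma$ from each other. For $m=\lceil rL/200\rceil$, there are $x_1,\dots,x_m\in U_+$ and $y_1,\dots,y_m\in U_-$ such that the matrix $\mathsf C_{jk}=1/(y_j-x_k)$ has at least $m/2$ singular values of size at least $\eta$.

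*Proof.* Draw the points independently from the uniform probability measures $\sigma_\pm$ on $U_\pm$. Write $I(\sigma,\sigma')=\iint\log|x-y|^{-1}\,d\sigma(x)\,d\sigma'(y)$, and let $\sigma=\sigma_+-\sigma_-$. Cauchy's determinant formula gives
$$\mathbb E\log|\det\mathsf C|=-\binom m2I(\sigma,\sigma)+m\,I(\sigma_+,\sigma_-).$$
All distances are at most $2$, so $I(\sigma_+,\sigma_-)\ge-1$.

Let $\chi$ be the uniform probability density on $D(0,h)$. Then $\sigma=-\operatorname{div}\mathbf u$ for the planar vector field
$$\mathbf u=\frac1r\sum_jv_j\int_{-2h}^{2h}\chi(\,\cdot-c_j-tv_j)\,dt.$$
The terms of the sum have disjoint supports and $L^2$ norms at most $4/\sqrt\pi$. Since $\sigma$ has total mass zero, the Fourier formula for logarithmic energy applies. With Plancherel's theorem it yields
$$I(\sigma,\sigma)=\frac1{2\pi}\int\frac{|\hat\sigma(\omega)|^2}{|\omega|^2}\,d\omega\le2\pi\|\mathbf u\|_2^2\le\frac{32}r.$$

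Some choice of points therefore has $\log|\det\mathsf C|\ge-16m^2/r-m\ge-mL/8$. Also $\|\mathsf C\|\le m\gamma\le\eta^{-1/2}$. If exactly $k$ singular values are at least $\eta$, then $\eta^{m/8}\le\eta^{-k/2}\eta^{m-k}$. This gives $k\ge7m/12$. ∎

## 5 Applications

Below, $C_0$ is a sufficiently large absolute constant. In the proofs we again set $\alpha=4$.

### 5.1 Riesz projectors

Call a $C^{1,1}$ Jordan curve *admissible* if it lies in $|z|\le\alpha/8$ and, at each of its points, both tangent open discs of radius $C_0/\gamma$ are disjoint from the curve. Every $C^{1,1}$ Jordan curve in this disc is admissible once $\gamma$ is large enough.

**Theorem 6.** Let $\Gamma$ be admissible and $\epsilon\le(\alpha\gamma)^{-C_0}$. For the Riesz projector and every attainable $\nu$, both problems need
$$\Omega\big(\alpha l\gamma^2\log^2(1/\epsilon)\big)$$
products. The value $\nu=1/2$ is attainable, and for it the bound is tight.

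*Proof.* Put $h=2/\gamma$. Admissibility implies $\gamma\ge2C_0$ and $l\ge2\pi C_0/\gamma$. It also implies that the $h$-neighborhood of $\Gamma$ has area $2hl$. This neighborhood lies in the unit disc, so $l\le\gamma$. The assumptions of Section 4 thus hold.

Take $\delta=32/\gamma$. By (4.4), hypothesis 1 of Theorem 4 holds.

Let $c_1,\dots,c_r$ be a maximal $6h$-separated subset of $\Gamma$, with inward unit normals $v_j$. The discs $D(c_j,7h)$ cover the $h$-neighborhood of $\Gamma$, so $r\ge l/(77h)\ge20000$. Comparing areas also gives $r\le\gamma^2$. The set $U_+$ lies inside $\Gamma$ and $U_-$ lies outside. Both are at distance at least $h$ from $\Gamma$ and lie in $|z|\le3/4$.

Apply Lemma 5 and set $\lambda_k=x_k$, $\mu_j=y_j$. Then $F=-\mathsf C$, so hypothesis 2 holds with $m=\Omega(l\gamma L)$. Theorem 4 gives the lower bound $mL/(20\delta)=\Omega(l\gamma^2L^2)$.

For $\nu=1/2$, take $A_*$ to be the scalar $c_1+2hv_1$. In this case $\log\Lambda=\mathcal O(\log(1/\epsilon))$, so Theorem 2 matches the lower bound. ∎

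Theorem 6 also limits multi-shift solvers. Proposition 1 provides $M=\mathcal O(l\gamma\log(1/\epsilon))$ systems $(z_j-A)x_j=\psi$, each with condition number $\mathcal O(\alpha\gamma)$. Solving them all to relative error $\epsilon^2$ solves the vector problem for $\nu=1/2$. This therefore needs $\Omega(M\alpha\gamma\log(1/\epsilon))$ products, even though the right-hand side is common to all of them.

### 5.2 Comparison with the quantum algorithm

For fixed $\Gamma,\alpha,\gamma$ and $\nu=1/2$, the bound (3.1) is $\mathcal O(\log(1/\epsilon))$, against $\Theta(\log^2(1/\epsilon))$ classically. To obtain a polynomial gap, we choose inputs that need little amplitude amplification.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. Let $\Gamma$ be admissible, $\epsilon\le(\alpha\gamma)^{-C_0}$, and $\nu=c\,l\gamma/\log(\alpha\gamma)$. The sampling problem for the Riesz projector can be solved with
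$$\mathcal O\big(\alpha\gamma\log(\alpha\gamma)\log(1/\epsilon)\big)$$
quantum queries, and its classical complexity is $\Theta(\alpha l\gamma^2\log^2(1/\epsilon))$.

*Proof.* By (3.1) and Theorems 2 and 6, it suffices to show that $\nu$ is attainable. Keep the notation of the previous proof. Put $a_j^\pm=c_j\pm2hv_j$ and
$$D=\operatorname{diag}(a_1^+,\dots,a_r^+,a_1^-,\dots,a_r^-).$$
Let $u_\pm\in\mathbb C^{2r}$ have its first $r$ entries equal to $1$ and its last $r$ entries equal to $\pm1$.

The points $a_j^\pm$ are at distance at least $2h$ from each other and from $\Gamma$. Summing over dyadic annuli gives, for $z\in\Gamma$,
$$\|(z-D)^{-1}u_\pm\|^2=\mathcal O(\gamma^2\log\gamma),$$
$$|u_-^\dagger(z-D)^{-1}u_+|\le\sum_j\frac{4h}{|z-a_j^+|\,|z-a_j^-|}=\mathcal O(\gamma\log\gamma).$$

Let $K_*$ be the companion matrix of Section 4.2 with $1\times1$ blocks and $H=0$. With $\tau=c_*/(\gamma\sqrt{\log\gamma})$, define
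$$A_*=\begin{pmatrix}K_*&\tau J_pu_-^\dagger&0\\0&D&\tau u_+J_1^\dagger\\0&0&K_*\end{pmatrix}.$$
On $\Gamma$, the diagonal blocks of its resolvent have norm at most $\gamma/2$. By the two estimates above, the other blocks have norm $\mathcal O(c_*\gamma)$. Moreover $\tau\|u_\pm\|\le c_*\sqrt2$. For a small absolute constant $c_*$, the matrix $A_*$ thus satisfies the first two conditions of (1.1).

By (4.3), one entry of its Riesz projector equals
$$\frac{\tau^2}{2\pi i}\oint_\Gamma\frac{u_-^\dagger(z-D)^{-1}u_+}{(z^p+i\delta)^2}\,dz=\tau^2\sum_{j=1}^r\big((a_j^+)^p+i\delta\big)^{-2}.$$
Since $|a_j^+|^p\le\eta^5$, this entry has modulus at least $\tau^2r/(2\delta^2)=\Omega(l\gamma/\log\gamma)$. The corresponding coordinate vector serves as $\psi_*$. ∎

For large $\alpha\gamma$, the boundary of a thickened serpentine path is an admissible curve of length $\Theta(\alpha^2\gamma)$. The table lists the resulting costs, with $\kappa=\alpha\gamma$, $\epsilon=\kappa^{-C_0}$ and $\nu$ as in Theorem 7.

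| Contour | Quantum, any $A$ | Classical, normal $A$ | Classical, any $A$ |
|---|---|---|---|
| Circle of radius $\alpha/8$ | $\mathcal O(\kappa\log^2\kappa)$ | $\mathcal O(\kappa\log\kappa)$ | $\Theta(\kappa^2\log^2\kappa)$ |
| Serpentine | $\mathcal O(\kappa\log^2\kappa)$ | $\mathcal O(\kappa\log\kappa)$ | $\Theta(\kappa^3\log^2\kappa)$ |

By Theorem 2, no contour needs more than $\mathcal O(\kappa^3\log^2\Lambda)$ products, so the exponent three is the largest possible.

### 5.3 Matrix sign function and square root

**Theorem 8.** Let $\alpha\gamma\ge C_0$, $\nu=B/2$ and $e^{-\alpha\gamma/C_0}\le\epsilon\le(\alpha\gamma)^{-C_0}$. For the sign function and for the square root, both problems need $\Omega((\alpha\gamma)^2\log(1/\epsilon))$ products. They can be solved with $\mathcal O((\alpha\gamma)^2\log^2(1/\epsilon))$ products.

*Proof.* The upper bound is Theorem 2 with $l=\mathcal O(\alpha)$. The assumptions of Section 4 hold, and the scalar $A_*=\alpha$ shows that $\nu$ is attainable.

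Take $\delta=64p/\gamma$, which is at most $1$ by the lower restriction on $\epsilon$. Since $p$ is even, $z^p$ is real on both coordinate axes. The rest of each contour lies on $|z|=8$. Hence (4.4) gives hypothesis 1 of Theorem 4.

Apply Lemma 5 with $h=8/\gamma$, $v_j=1$, and $r=\Theta(\gamma)$ equally spaced centers on the segment $[i/4,i/2]$. The resulting points satisfy $\operatorname{Re}x_k\ge h$ and $\operatorname{Re}y_j\le-h$. They have modulus at most $3/4$ and imaginary part at least $1/8$.

For the sign function, set $\lambda_k=x_k$ and $\mu_j=y_j$. Then $F=-2\mathsf C$.

For the square root, set $\lambda_k=x_k^2$ and $\mu_j=y_j^2$. These points are at distance at least $h/4=2/\gamma$ from the real axis. Their principal roots are $x_k$ and $-y_j$, so
$$F_{jk}=\frac1{\sqrt{\mu_j}+\sqrt{\lambda_k}}=-\mathsf C_{jk}.$$

In both cases hypothesis 2 holds with $m=\Theta(\gamma L)$. Theorem 4 gives the lower bound $mL/(20\delta)=\Omega(\gamma^2L)$. ∎

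## References

[1] S. Jiang and D. An. Contour-integral based quantum eigenvalue transformation: analysis and applications. arXiv:2601.11959, 2026.

[2] S. Takahira, A. Ohashi, T. Sogabe and T. S. Usuda. Quantum algorithms based on the block-encoding framework for matrix functions by contour integrals. *Quantum Inf. Comput.* 22, 965–979.

[3] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019.

[4] A. M. Dalzell and Y. Su. Quantum oblique eigenprojection. arXiv:2609.40254, 2026.

[5] N. Hale, N. J. Higham and L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.* 46, 2008.

[6] A. Frommer and U. Glässner. Restarted GMRES for shifted linear systems. *SIAM J. Sci. Comput.* 19, 1998.

[7] J. Bloch, A. Frommer, B. Lang and T. Wettig. An iterative method to compute the sign function of a non-Hermitian matrix and its application to the overlap Dirac operator at nonzero chemical potential. *Comput. Phys. Commun.* 177, 2007.

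[8] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. COLT, 2026. arXiv:2602.04842.

[9] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.

[10] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[11] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[12] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[13] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[14] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[15] R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.* 32, 2003.

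[16] N. J. Higham. *Functions of Matrices: Theory and Computation.* SIAM, 2008.

[17] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
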